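\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\Act}{\mathbb U}
\newcommand{\Uadm}{\mathfrak U}
\newcommand{\cM}{\mathcal M}
\newcommand{\Mg}{\mathcal M_{\mathrm g}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\fF}{\mathfrak F}
\newcommand{\Lg}{\mathcal L}
\newcommand{\D}{\mathrm d}
\newcommand{\E}{\mathrm e}

\title{Infinite horizon risk-sensitive control of partially observed\\
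diffusions with near-monotone costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite horizon risk-sensitive problem for a partially observed
diffusion in $\Rd$ with controlled drift. The action space is compact, the
coefficients are locally Lipschitz with affine growth, and the controls are relaxed
and admissible in the wide sense. No stability is assumed, and the only structural
hypothesis is a weak form of near-monotonicity of the running cost. We show that
the optimal value is the growth rate of the least finite horizon cost, and that it
is attained by a stationary function of the information state. It is attained from
at least one initial state in general, and from almost every initial state if the
noise is nondegenerate. Suppose in addition that the data are bounded, that the
state noise is Lipschitz, uniformly elliptic and independent of the observation
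noise, and that the observation function is of class $C^2_b$. Then the value is
attained from every initial state, and the Bellman equation on the cone of
sub-Gaussian measures has a concave solution. Complete observations are a special
case, in which the boundedness and drift conditions in the existence theorem of
Arapostathis and Biswas are not needed.
\end{abstract}

\section{Introduction}

A risk-sensitive criterion rates a control by the exponential growth rate of the
mean of the exponentiated cost. It goes back to Howard and Matheson \cite{HM}, and
is used in portfolio theory and in robust control; see the survey \cite{BB}. For
completely observed diffusions the theory has been developed under two kinds of
hypotheses. One is blanket stability of the dynamics \cite{FM,ABS}. The other
concerns the running cost $c$, which is called \emph{near-monotone relative to
$\lambda$} if $\liminf_{|x|\to\infty}\min_u c(x,u)>\lambda$.

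Our starting point is the theorem of Arapostathis and Biswas
\cite[Proposition~1.1]{AB}. They consider a completely observed, uniformly elliptic
diffusion with bounded data, whose drift satisfies
$\max_u\langle b(x,u),x\rangle^+=o(|x|)$. If $c$ is near-monotone relative to the
optimal value, they show that the Hamilton--Jacobi--Bellman (HJB) equation has a
solution bounded away from zero, and that its minimizing selectors are optimal among
all admissible controls. Without the conditions on the coefficients they obtain
optimality among stationary Markov controls only \cite[Proposition~1.3]{AB}. The
theorem has been extended to drifts of sublinear growth, under a similar radial
condition \cite[Theorem~3.1]{ABo}, and to switching diffusions \cite{BP}. Anugu and
Pang \cite{AP} prove optimality among all admissible controls under a hypothesis
that combines a Lyapunov condition with inf-compactness of the cost. These works
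assume complete observations and nondegenerate noise, and they depend on the
elliptic Harnack inequality.

With partial observations the state of the problem is a measure, known as the
information state \cite{BvS,JBE}. The infinite horizon results that we know of
concern finite state machines \cite{FH}, Markov processes in discrete time
\cite{DS,CH}, and linear Gaussian models \cite{NP}. The method of \cite{AB} does not
apply, since the controller cannot see the state leave a ball.

In this paper we extend the theorem of \cite{AB} to the model
\begin{equation}\label{E-sde}
\begin{aligned}
\D X_t&=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t+\varrho(X_t)\,\D W'_t\,,\\
\D Y_t&=h(X_t)\,\D t+\D W_t\,,\qquad Y_0=0\,.
\end{aligned}
\end{equation}
Here $W$ and $W'$ are independent Wiener processes in $\mathbb R^k$ and $\Rd$, and
the controller observes only $Y$. If $\varrho=0$ and $h=0$, the controller sees all
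the noise, and this is the model of \cite{AB}. If $\sigma=0$, it is the classical
model of nonlinear filtering. We write $\Uadm$ for the set of admissible controls,
which is described in Section~\ref{S1.2}. For $P\in\Uadm$ and an initial law $\mu$,
let
\begin{equation*}
J_T(\mu,P):=\mathbb E^P_\mu\Bigl[\E^{\int_0^Tc(X_t,U_t)\,\D t}\Bigr],\qquad
J_T(x):=\inf_{P\in\Uadm}J_T(\delta_x,P)\,,\qquad m_T:=\inf_{x\in\Rd}J_T(x)\,,
\end{equation*}
and define
\begin{equation*}
\Lambda^*_x:=\inf_{P\in\Uadm}\limsup_{T\to\infty}\frac1T\log J_T(\delta_x,P)\,,\qquad
\Lambda^*:=\inf_{x\in\Rd}\Lambda^*_x\,,\qquad
\Lambda_\circ:=\sup_{T>0}\frac1T\log m_T\,.
\end{equation*}
The last supremum is a limit, so $\Lambda_\circ\le\Lambda^*$ (Lemma~\ref{L3.1}). Our
structural hypothesis is the following.
\begin{description}
\item[(H)] For some $t_0>0$ we have
$\displaystyle\liminf_{|x|\to\infty}J_{t_0}(x)>\E^{\Lambda_\circ t_0}$.
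In particular, $\Lambda_\circ<\infty$.
\end{description}
It holds if $c$ is near-monotone relative to $\Lambda^*$ (Lemma~\ref{L3.1}), and thus
for every inf-compact cost with $\Lambda^*<\infty$. It also allows costs that vanish
on unbounded sets (Example~\ref{Ex1}).

There are two main results. Theorem~\ref{T1.1} assumes (H) but no ellipticity or
boundedness. It gives a solution of the Bellman inequality, and a stationary
feedback which is optimal wherever this solution is finite. Theorem~\ref{T1.2}
concerns the filtering model with bounded, regular data and uniformly elliptic
noise. It gives optimality from every initial state and a solution of the Bellman
equation, with no condition on the direction of the drift. The completely observed
case is recorded in Proposition~\ref{P1.3}.

Several ideas in the proofs have earlier sources. The choice of a favorable horizon
in Lemma~\ref{L3.2} is in the spirit of a lemma of Peres \cite{Pe}. Optimality
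inequalities in discrete time appear in \cite{BM,Ja}, and, as in \cite{Ja}, we take a
generalized lower limit of normalized value functions. The feedback comes from
Krylov's selection by successive minimization \cite{Kr}, which was applied to filters
in \cite{ENJ}. In finite dimensions, concave homogeneous solutions of such
inequalities and equations are the extremal and invariant antinorms of
\cite{GP,GLP}. The main difficulty in Theorem~\ref{T1.2} is that we have no
equicontinuity of the approximating value functions in the weak topology. We use
instead a strict order preserving property of the Gaussian tails of the information
state (Lemma~\ref{L4.1}).

The notation, the model, the statements and some standard tools are in
Sections~\ref{S1.1}--\ref{S1.4}. Section~\ref{S2} treats the information state.
Theorem~\ref{T1.1} is proved in Section~\ref{S3}, and Theorem~\ref{T1.2} and
Proposition~\ref{P1.3} in Section~\ref{S4}.

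\subsection{Notation}\label{S1.1}

We let $B_r:=\{x\in\Rd:|x|<r\}$, and write $\cP(A)$ for the probability measures on
$A$. The cone $\cM$ of finite measures on $\Rd$ carries the weak topology, metrized
by the bounded Lipschitz norm. We write $\mu(f):=\int f\,\D\mu$ and $|\mu|:=\mu(\Rd)$,
and use the same symbol for a measure and for its density, when it has one. Constants
$C$ and $\kappa$ are positive and may change from line to line.

\subsection{The model}\label{S1.2}

The action space $\Act$ is a compact metric space. We always assume the following.
\begin{itemize}
\item[(A1)] The functions $b\colon\Rd\times\Act\to\Rd$ and
$c\colon\Rd\times\Act\to[0,\infty)$ are continuous. These, and also
$\sigma\colon\Rd\to\mathbb R^{d\times k}$, $\varrho\colon\Rd\to\mathbb R^{d\times d}$ and
$h\colon\Rd\to\mathbb R^k$, are locally Lipschitz in $x$, uniformly in $u$.
\item[(A2)] $|b(x,u)|+\|\sigma(x)\|+\|\varrho(x)\|+|\sigma(x)h(x)|\le C(1+|x|)$.
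\end{itemize}
Let $a:=\sigma\sigma^{\mathsf T}+\varrho\varrho^{\mathsf T}$ and
$\Lg^u:=\frac12a^{ij}\partial_{ij}+b^i(\cdot,u)\partial_i$. The next condition is
imposed only where stated.
\begin{itemize}
\item[(A3)] The matrix $a(x)$ is positive definite for every $x\in\Rd$.
\end{itemize}

We use relaxed controls which are admissible in the wide sense of Fleming and
Pardoux \cite{FP}. Let $\Omega$ be the space of pairs $\omega=(Y,U)$, where $Y$ is a
continuous path in $\mathbb R^k$ with $Y_0=0$, and $U\colon[0,\infty)\to\cP(\Act)$ is
measurable, up to a.e.\ equality. The paths $Y$ converge locally uniformly. The paths
$U$ converge when the measures $U_t(\D u)\,\D t$ converge weakly on bounded time
intervals, and they form a compact metrizable space. We extend $b$ and $c$ to
$\cP(\Act)$ by integration. Let $\cG_t$ be generated by $Y_s$ and $\int_0^sU_r\,\D r$
for $s\le t$. Taking left derivatives, we fix a progressively measurable version of
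$U$. An \emph{admissible control} is a law $P$ on $\Omega$ under which $Y$ is a
$(\cG_t)$-Wiener process.

Let $\mathbb W$ be the law of $W'$. Under $P\otimes\mathbb W$ we solve
\begin{equation}\label{E-ref}
\begin{aligned}
\D X_t&=\bigl(b(X_t,U_t)-\sigma h(X_t)\bigr)\D t+\sigma(X_t)\,\D Y_t
+\varrho(X_t)\,\D W'_t\,,& X_0&=x\,,\\
\D\zeta_t&=\bigl(c(X_t,U_t)-\tfrac12|h(X_t)|^2\bigr)\D t+\langle h(X_t),\D Y_t\rangle\,,
&\zeta_0&=0\,.
\end{aligned}
\end{equation}
By (A2), neither \eqref{E-sde} nor \eqref{E-ref} explodes, so the likelihood ratio
$\exp(\zeta_t-\int_0^tc\,\D s)$ is a martingale. Used as a density with respect to
$\mu\otimes P\otimes\mathbb W$, it defines on each finite horizon the law
$\mathbb P^P_\mu$, under which \eqref{E-sde} holds. We write $\mathbb E^P_\mu$ for
expectation under this law, and $E^P$ for integration with respect to $P$. The
\emph{information state} is the measure
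\begin{equation}\label{E-p}
p^\mu_t(\omega)(f):=\int_{\Rd}\mu(\D x)\int\E^{\zeta_t}f(X_t)\,\D\mathbb W\,,
\qquad\mu\in\cM\,.
\end{equation}
When it is finite and nonzero we set $\pi_t:=p^\mu_t/|p^\mu_t|$. We have
$J_t(\mu,P)=E^P|p^\mu_t|$, and this formula extends $J_t(\cdot,P)$ linearly to $\cM$.
Since $c\ge0$, $J_t(\mu,P)$ is nondecreasing in $t$. The Bellman operators are
\begin{equation*}
S_tF(\mu):=\inf_{P\in\Uadm}E^P\bigl[F(p^\mu_t)\bigr]\,.
\end{equation*}

\subsection{Main results}\label{S1.3}

\begin{definition}
Let $\fF$ be the class of lower semicontinuous (l.s.c.) functions
$F\colon\cM\to[0,\infty]$ such that, for some $\epsilon>0$,
\begin{equation*}
F(r\mu)=rF(\mu)\,,\qquad F(\mu+\nu)\ge F(\mu)+F(\nu)\,,\qquad F(\mu)\ge\epsilon|\mu|
\end{equation*}
for all $r\ge0$ and $\mu,\nu\in\cM$. Such functions are concave and nondecreasing. We
put $F=\infty$ on infinite measures, and $\iota(F):=\inf_xF(\delta_x)$. We call
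$F\in\fF$ \emph{$\lambda$-excessive} if for each $\mu\in\cM$ there is $P\in\Uadm$ with
$E^P[F(p^\mu_t)]\le\E^{\lambda t}F(\mu)$ for all $t\ge0$.
\end{definition}

\begin{theorem}\label{T1.1}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(H)}.
\begin{enumerate}
\item[\upshape(i)] $\Lambda^*=\lim_{T\to\infty}\frac1T\log m_T$. Hence
$\liminf_{T\to\infty}\frac1T\log J_T(\mu,P)\ge\Lambda^*$ for all $\mu\in\cP(\Rd)$ and
$P\in\Uadm$.
\item[\upshape(ii)] There are $V\in\fF$ and $x^*\in\Rd$ such that
$V(\mu)\ge|\mu|$, $V(\delta_{x^*})=1$, and $S_tV\le\E^{\Lambda^*t}V$ for all $t\ge0$.
\item[\upshape(iii)] There is a Borel map $v\colon\cP(\Rd)\to\cP(\Act)$ with the
following property. For each $\mu\in\cP(\Rd)$ with $V(\mu)<\infty$ there is
$P_\mu\in\Uadm$ under which $U_t=v(\pi_t)$ for a.e.\ $t$, almost surely, and
$\E^{-\Lambda^*t}V(p^\mu_t)$ is a supermartingale. This control is optimal, and
\begin{equation}\label{E-bound}
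J_T(\mu,P_\mu)\le V(\mu)\,\E^{\Lambda^*T}\qquad\forall\,T\ge0\,.
\end{equation}
\item[\upshape(iv)] Suppose that $\min_uc(\cdot,u)\ge\Lambda^*+\epsilon$ outside a compact
set $K$, with $\epsilon>0$. Then $P_\mu$ is stable in the sense that, for $0\le r<1$,
\begin{equation*}
\mathbb P^{P_\mu}_\mu\biggl(\int_0^T\mathbf 1_K(X_t)\,\D t\le rT\biggr)
\le V(\mu)\,\E^{-[\epsilon-r(\Lambda^*+\epsilon)]T}\qquad\forall\,T\ge0\,.
\end{equation*}
\item[\upshape(v)] Under \textup{(A3)} we have $V(\delta_x)<\infty$, and thus
$\Lambda^*_x=\Lambda^*$, for almost every $x\in\Rd$.
\end{enumerate}
\end{theorem}

For the Bellman equation we use the boundedness and ellipticity conditions of
\cite[Proposition~1.1]{AB}, but not the condition on $\langle b(x,u),x\rangle$.

\begin{assumption}\label{A1.1}
We have $\sigma=0$. The functions $b$, $c$ and $\varrho$ are bounded, $\varrho$ is
Lipschitz, and $a$ is uniformly positive definite. The function $h$ is of class $C^2$,
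and is bounded together with its first and second derivatives.
\end{assumption}

Let $\Mg$ be the cone of nonzero $\mu\in\cM$ such that $\mu(\E^{\alpha|x|^2})<\infty$ for
some $\alpha>0$. Under Assumption~\ref{A1.1} we use the pathwise version of $p^\mu_t$
given in Section~\ref{S4.1}, which leaves $\Mg$ invariant.

\begin{theorem}\label{T1.2}
Assume \textup{(A1)}, Assumption~\ref{A1.1} and \textup{(H)}.
\begin{enumerate}
\item[\upshape(i)] The function $V$ of Theorem~\ref{T1.1} can be chosen finite on $\Mg$.
Thus $\Lambda^*_x=\Lambda^*$ for all $x$, and the feedback $v$ is optimal for every
initial law in $\Mg$.
\item[\upshape(ii)] There is a concave, positively homogeneous function $V^*$ on $\Mg$
which solves
\begin{equation}\label{E-Bell}
\min_{P\in\Uadm}E^P\bigl[V^*(p^\mu_t)\bigr]=\E^{\Lambda^*t}\,V^*(\mu)
\qquad\forall\,t>0\,,\ \mu\in\Mg\,.
\end{equation}
It satisfies $|\mu|\le V^*(\mu)\le C_\alpha\,\mu(\E^{\alpha|x|^2})$ for every $\alpha>0$, and
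the integrand in \eqref{E-Bell} is l.s.c.\ on $\Omega$.
\item[\upshape(iii)] For each initial law $\mu\in\Mg$, some $P$ attains the minimum in
\eqref{E-Bell} for all $t$ simultaneously. Every such $P$ is optimal, and makes
$\E^{-\Lambda^*t}V^*(p^\mu_t)$ a martingale.
\end{enumerate}
\end{theorem}

If $\varrho=0$ and $\mu=\delta_x$, then $\pi_t=\delta_{X_t}$, and $v$ is a stationary Markov
control. In the setting of \cite{AB} we obtain a classical solution of the HJB
equation.

\begin{proposition}\label{P1.3}
Let $\varrho=0$, $h=0$ and $k=d$, and assume \textup{(A1)--(A3)} and \textup{(H)}. Then
\begin{equation}\label{E-HJB}
\min_{u\in\Act}\bigl[\Lg^u\Psi(x)+c(x,u)\Psi(x)\bigr]=\Lambda^*\Psi(x)\,,\qquad x\in\Rd,
\end{equation}
has a solution $\Psi\in C^2(\Rd)$ with $\inf\Psi>0$. Every measurable minimizing selector
attains $\Lambda^*$ from every initial state. If $c$ is near-monotone relative to
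$\Lambda^*$, the diffusion is positive recurrent under every such selector.
\end{proposition}

A control which is admissible in \cite{AB} defines an element of $\Uadm$ with the same
cost. So the near-monotonicity hypothesis of \cite{AB} implies (H), and the two optimal
values then agree. Thus the existence statement and parts (i)--(ii) of
\cite[Proposition~1.1]{AB} hold without \cite[Assumption~1.1]{AB}, and for unbounded $c$.

\begin{example}\label{Ex1}
Let $\Act=[-1,1]$, and consider an oscillator with controlled damping,
\begin{equation*}
\D X^1_t=X^2_t\,\D t\,,\qquad\D X^2_t=(U_tX^2_t-X^1_t)\,\D t+\D N_t\,,\qquad
c(x)=\vartheta\,(x^1)^2\,.
\end{equation*}
Here $N$ is a component of $W'$, $\vartheta>0$, and $h$ is any locally Lipschitz function.
The noise is degenerate, the action $1$ is destabilizing, and $c$ vanishes on a line.
The action $-1$ gives a stable linear system, so $\Lambda^*<\infty$ for small $\vartheta$.
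On the event $\{\sup_{t\le1}|N_t|\le1\}$, Gronwall's lemma gives
$|X_t-x|\le C(t|x|+1)$ for $t\le1$. So, for large $|x|$, either $X^1$ or its derivative
$X^2$ has modulus at least $|x|/4$ throughout a fixed interval $[0,t_1]$. In both cases
$\int_0^1(X^1_t)^2\,\D t\ge\kappa|x|^2$. Therefore $J_1(x)\to\infty$, and (H) holds
whenever $\Lambda^*<\infty$.
\end{example}

\begin{remark}
Let $b$, $\sigma$ and $\varrho$ vanish. For $c=\E^{-|x|^2}$ the two sides in (H) are equal,
and $\Lambda^*=0$ is not attained. For $c=|x|^2$, (H) holds and $\Lambda^*_x=|x|^2$. So the
inequality in (H) must be strict, and Theorem~\ref{T1.1}\,(v) needs some nondegeneracy.
\end{remark}

\begin{remark}
The feedback $v$ is relaxed, and $P_\mu$ is a weak solution of the closed loop system.
We do not prove that this solution is unique, that $V^*$ is unique, or that $V=V^*$. In
particular, we do not extend the uniqueness theorem \cite[Theorem~1.2]{AB}. Outside the
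settings of Theorem~\ref{T1.2} and Proposition~\ref{P1.3}, we do not know whether the
null set in Theorem~\ref{T1.1}\,(v) can be removed.
\end{remark}

\subsection{Some standard results}\label{S1.4}

\emph{Admissible controls} (see \cite{FP,ENJ} and \cite[Section~6.1]{SV}). The set $\Uadm$
is tight and closed in $\cP(\Omega)$, hence compact. Let
$\theta_t\omega:=(Y_{t+\cdot}-Y_t,U_{t+\cdot})$. For $P\in\Uadm$, the conditional law
$P^{t,\omega}$ of $\theta_t$ given $\cG_t$ belongs to $\Uadm$ almost surely. Conversely, let
$\omega\mapsto Q^\omega\in\Uadm$ be $\cG_t$-measurable. Then there is a control
$P\otimes_tQ\in\Uadm$ which agrees with $P$ on $\cG_t$ and has these conditional laws.

\smallskip
\emph{Measurable selection} \cite[Theorem~28.8]{Ke}. Let $D$ be a standard Borel space, and
let $\Gamma\subset D\times\Uadm$ be Borel with nonempty compact sections $\Gamma_z$. Then
$z\mapsto\Gamma_z$ is a Borel map into the space of compact sets. It has a Borel selector,
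and $z\mapsto\min_{\Gamma_z}\Phi$ is Borel for continuous $\Phi$. In particular, if $D$ is
Polish, an l.s.c.\ function on $D\times\Uadm$ has a minimizer over $\Uadm$ which is Borel
in $z$.

\smallskip
\emph{Gaussian bounds} \cite{Ar,AS}. Let $a$ be bounded, Lipschitz and uniformly positive
definite, and let $\tilde b$ and $\tilde c$ be Borel functions of $(t,x)$, bounded by $M$.
The operator $\frac12a^{ij}\partial_{ij}+\tilde b^i\partial_i+\tilde c$ can be written in
divergence form with bounded coefficients. Its Feynman--Kac kernel has a density which
satisfies
\begin{equation}\label{E-Aron}
C^{-1}t^{-d/2}\E^{-C|z-x|^2/t}\le G_t(x,z)\le Ct^{-d/2}\E^{-|z-x|^2/(Ct)}\,,
\qquad0<t\le T\,,
\end{equation}
with $C=C(a,M,T)$. The functions $G_t(x,\cdot)$ are H\"older continuous, with constants
depending only on $a$, $M$ and $t$. The kernel killed on leaving a ball has a positive
density in that ball.

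\section{Results on the information state}\label{S2}

Only (A1) and (A2) are used in this section. Let $p^{\mu,M}_t$ be defined as in
\eqref{E-p}, with $\E^{\zeta_t}\wedge M$ in place of $\E^{\zeta_t}$.

\begin{lemma}\label{L2.1}
The information state has a version, not depending on $P$, with the following properties.
\begin{enumerate}
\item[\upshape(a)] $p^\mu_t(\omega)$ is Borel in $(t,\mu,\omega)$, $\cG_t$-measurable, linear in
$\mu$, and nonzero if $\mu\ne0$.
\item[\upshape(b)] If $J_t(\mu,P)<\infty$ and $s\ge0$, then $P$-almost surely
\begin{equation}\label{E-flow}
p^\mu_{t+s}(\omega)=p^\nu_s(\theta_t\omega)\,,\qquad\text{where }\nu=p^\mu_t(\omega)\,.
\end{equation}
\item[\upshape(c)] The law of $p^{\mu,M}_t$ under $P$ is continuous in
$(\mu,P)\in\cM\times\Uadm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=(X,\zeta)$. Let $\xi^j$ be the Euler scheme for \eqref{E-ref} with mesh $2^{-j}$,
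in which the state, but not the control, is frozen on each step. Then $\xi^j_t$ is a
continuous, nonanticipative function of $(t,x,\omega,W')$. For bounded Lipschitz
coefficients, the usual Gronwall estimate bounds the mean of
$\sup_{t\le T}|\xi^j_t-\xi_t|^2$ by $C_T2^{-j}$, uniformly in $x$ and $P$. By (A2), the
probability that $X$ leaves $B_R$ before time $T$ tends to $0$ as $R\to\infty$, uniformly
in $P$ and locally uniformly in $x$. Truncating the coefficients outside $B_{R+1}$, we
conclude that $\sup_{t\le T}|\xi^j_t-\xi_t|\to0$ almost surely, and also in probability
with the same uniformity.

Take $\xi_t:=\lim_j\xi^j_t$ where the limit exists, and $\xi_t:=0$ elsewhere. This gives
(a). By pathwise uniqueness, $(X_{t+s},\zeta_{t+s}-\zeta_t)$ is almost surely the value of
the map $\xi_s$ at $(X_t,\theta_t\omega,W'_{t+\cdot}-W'_t)$. Integrating first over
$W'_{t+\cdot}-W'_t$, and then over the past of $W'$ and over $x$, we obtain (b).

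Replacing $\xi$ by $\xi^j$ in $p^{\mu,M}_t$ gives a continuous map from $\cM\times\Omega$ to
$\cM$. Its distance from $p^{\mu,M}_t$ is at most
$3M\int\mu(\D x)\int(1\wedge|\xi^j_t-\xi_t|)\,\D\mathbb W$. The mean of this quantity tends
to $0$, uniformly in $P$ and for $\mu$ in compact subsets of $\cM$. This proves (c).
\end{proof}

\begin{lemma}\label{L2.2}
Let $F\in\fF$.
\begin{enumerate}
\item[\upshape(a)] $F(\mu)\ge\int F(\delta_x)\,\mu(\D x)\ge\iota(F)|\mu|$ for all $\mu\in\cM$.
\item[\upshape(b)] Let $F_n\in\fF$ satisfy $F(\nu)\le\liminf_nF_n(\nu_n)$ whenever
$\nu_n\to\nu$. If $(\mu_n,P_n)\to(\mu,P)$, then
$E^P[F(p^\mu_t)]\le\liminf_nE^{P_n}[F_n(p^{\mu_n}_t)]$. In particular, $E^P[F(p^\mu_t)]$ and
$J_t(\mu,P)$ are l.s.c.\ in $(\mu,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_{j,x}$ be $\mu$ conditioned on the dyadic cube of side $2^{-j}$ that contains $x$.
Superadditivity and homogeneity give $F(\mu)\ge\int F(\mu_{j,x})\,\mu(\D x)$. Since
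$\mu_{j,x}\to\delta_x$ for $\mu$-a.e.\ $x$, (a) follows from Fatou's lemma.

By Lemma~\ref{L2.1}\,(c), Skorokhod's representation, Fatou's lemma and the monotonicity
of $F_n$,
\begin{equation*}
E^P\bigl[F(p^{\mu,M}_t)\bigr]\le\liminf_nE^{P_n}\bigl[F_n(p^{\mu_n,M}_t)\bigr]
\le\liminf_nE^{P_n}\bigl[F_n(p^{\mu_n}_t)\bigr]\,.
\end{equation*}
As $M\to\infty$, either $p^{\mu,M}_t\to p^\mu_t$ in $\cM$, or $|p^{\mu,M}_t|\to\infty$. In both
cases $F(p^{\mu,M}_t)\uparrow F(p^\mu_t)$, and (b) follows.
\end{proof}

For $F\in\fF$ and $\lambda>0$ we define
\begin{equation*}
\cR_\lambda F(\mu,P):=\int_0^\infty\E^{-\lambda t}E^P\bigl[F(p^\mu_t)\bigr]\D t\,,\qquad
\cR_\lambda F(\mu):=\min_{P\in\Uadm}\cR_\lambda F(\mu,P)\,.
\end{equation*}

\begin{lemma}\label{L2.3}
The function $\cR_\lambda F(\mu,P)$ is l.s.c., and $\cR_\lambda F(\mu)$ belongs to $\fF$ and is
$\lambda$-excessive. If $J_t(\mu,P)<\infty$, which is the case when
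$\cR_\lambda F(\mu,P)<\infty$, then
\begin{equation}\label{E-split}
\cR_\lambda F(\mu,P)=\int_0^t\E^{-\lambda s}E^P\bigl[F(p^\mu_s)\bigr]\D s
+\E^{-\lambda t}E^P\bigl[\cR_\lambda F(p^\mu_t,P^{t,\omega})\bigr]\,.
\end{equation}
\end{lemma}

\begin{proof}
Lower semicontinuity follows from Lemma~\ref{L2.2}\,(b) and Fatou's lemma. Since $\Uadm$ is
compact, the minimum exists and is l.s.c. It is homogeneous and superadditive because
$p^\mu_t$ is linear in $\mu$. As $J_t$ is nondecreasing in $t$, we have
$\cR_\lambda F(\mu,P)\ge\iota(F)\lambda^{-1}\E^{-\lambda t}J_t(\mu,P)$ for every $t\ge0$. This
gives both the lower bound required in $\fF$ and the finiteness of $J_t$.
Equation~\eqref{E-split} follows from \eqref{E-flow}. Applied to a minimizer $P$, it shows
that $\cR_\lambda F$ is $\lambda$-excessive.
\end{proof}

The next lemma turns an excessive function into a stationary feedback.

\begin{lemma}\label{L2.4}
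Let $F\in\fF$ be $\lambda$-excessive, $\lambda\ge0$, and let $\tilde F:=\cR_{\lambda+1}F$. Then
$\tilde F\le F$. Moreover, there is a Borel map $v\colon\cP(\Rd)\to\cP(\Act)$ such that each
$\mu\in\cP(\Rd)$ with $\tilde F(\mu)<\infty$ admits a control $P_\mu$ under which
$U_t=v(\pi_t)$ for a.e.\ $t$, almost surely, and $\E^{-\lambda t}\tilde F(p^\mu_t)$ is a
supermartingale.
\end{lemma}

\begin{proof}
The inequality $\tilde F\le F$ is immediate from excessivity. Let
$D:=\{\mu\ne0:\tilde F(\mu)<\infty\}$. Let $(\alpha_j,g_j)_{j\ge1}$ list all pairs formed by a
positive integer and an element of a countable dense subset of $C(\Act)$. Set
$\alpha_0:=\lambda+1$ and
\begin{equation*}
\Phi_0(\mu,P):=\cR_{\alpha_0}F(\mu,P)\,,\qquad
\Phi_j(\mu,P):=E^P\int_0^\infty\alpha_j\E^{-\alpha_js}U_s(g_j)\,\D s\,,\quad j\ge1\,.
\end{equation*}
For $j\ge1$, $\Phi_j$ is continuous in $P$ and independent of $\mu$. For $\mu\in D$ let
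$\cC_{-1}(\mu):=\Uadm$. Let $\phi_j(\mu)$ be the minimum of $\Phi_j(\mu,\cdot)$ over
$\cC_{j-1}(\mu)$, and let $\cC_j(\mu)$ be the set of minimizers. These sets, and their
intersection $\cC_\infty(\mu)$, are nonempty and compact, and do not change when $\mu$ is
multiplied by a positive constant. The graph of $\cC_0$ is Borel by Lemma~\ref{L2.3}. By
induction and Section~\ref{S1.4}, so are the graphs of all $\cC_j$. Let $Q$ be a Borel
selector of $\cC_\infty$.

Fix $\mu\in D$, $P\in\cC_\infty(\mu)$ and $t\ge0$, and write $p_t=p^\mu_t$. We claim that
\begin{equation}\label{E-cond}
p_t\in D\quad\text{and}\quad P^{t,\omega}\in\cC_\infty(p_t)\qquad P\text{-a.s.}
\end{equation}
By \eqref{E-split}, $\Phi_0(p_t,P^{t,\omega})$ is integrable, so $p_t\in D$ almost surely. Let
$P':=P\otimes_tQ(p_t)$. For every $j\ge0$,
\begin{equation*}
\Phi_j(\mu,P)-\Phi_j(\mu,P')
=\E^{-\alpha_jt}E^P\bigl[\Phi_j(p_t,P^{t,\omega})-\phi_j(p_t)\bigr]\,.
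\end{equation*}
Suppose that $P'\in\cC_{j-1}(\mu)$ and that $P^{t,\omega}\in\cC_{j-1}(p_t)$ almost surely. Then
the left side is nonpositive, while the integrand on the right is nonnegative. Both must
vanish, so the same inclusions hold with $j$ in place of $j-1$. This proves
\eqref{E-cond}.

Let $\ell(t):=E^P[\tilde F(p_t)]$. By \eqref{E-split} and \eqref{E-cond},
$\E^{-\alpha_0t}\ell(t)=\int_t^\infty\E^{-\alpha_0s}E^P[F(p_s)]\,\D s$. So $\ell$ is locally
absolutely continuous, and $\ell'(t)=\alpha_0\ell(t)-E^P[F(p_t)]\le\lambda\ell(t)$ for a.e.\ $t$.
Hence $\ell(t)\le\E^{\lambda t}\tilde F(\mu)$. Applying this bound to the pairs
$(p_t,P^{t,\omega})$ gives the supermartingale property.

For $\nu\in D\cap\cP(\Rd)$ and $n\in\mathbb N$ let
$v_n(\nu):=E^{Q(\nu)}\int_0^\infty n\E^{-ns}U_s\,\D s\in\cP(\Act)$. Let $v(\nu):=\lim_nv_n(\nu)$
where this is defined, and let $v$ be constant elsewhere. If $(\alpha_j,g_j)=(n,g)$, then
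\eqref{E-cond} gives
\begin{equation*}
v_n(\pi_t)(g)=\phi_j(p_t)
=E^P\biggl[\int_0^\infty n\E^{-ns}U_{t+s}(g)\,\D s\Bigm|\cG_t\biggr]\qquad\text{a.s.}
\end{equation*}
By Lebesgue's differentiation theorem and Fubini's theorem, for a.e.\ $t$ the inner
integral tends to $U_t(g)$ almost surely as $n\to\infty$. Since $U_t$ is $\cG_t$-measurable,
conditional dominated convergence gives $v_n(\pi_t)\to U_t$ almost surely. Thus
$P_\mu:=Q(\mu)$ has the required properties.
\end{proof}

\section{Proofs of the results on the control problem}\label{S3}

We first identify the optimal value.

\begin{lemma}\label{L3.1}
For all $s,t\ge0$, $\mu\in\cP(\Rd)$ and $P\in\Uadm$ we have
\begin{equation}\label{E-super}
J_{t+s}(\mu,P)\ge m_s\,J_t(\mu,P)\,.
\end{equation}
Also, $\frac1T\log m_T\to\Lambda_\circ\le\Lambda^*$. If $c$ is near-monotone relative to
$\Lambda^*$, then \textup{(H)} holds.
\end{lemma}

\begin{proof}
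If $J_t(\mu,P)=\infty$, then \eqref{E-super} is trivial. Otherwise \eqref{E-flow} gives
$J_{t+s}(\mu,P)=E^P[J_s(p^\mu_t,P^{t,\omega})]\ge m_sE^P|p^\mu_t|$. So $\log m_T$ is nonnegative
and superadditive, and Fekete's lemma gives the limit. Since $J_T(\delta_x,P)\ge m_T$, we get
$\Lambda_\circ\le\Lambda^*$.

By (A2), $\rho(x):=(1+|x|^2)^{-1}$ satisfies $\Lg^u\rho\le C\rho$. So $\E^{-Ct}\rho(X_t)$ is a
supermartingale under $\mathbb P^P_{\delta_x}$, and
\begin{equation}\label{E-far}
\mathbb P^P_{\delta_x}\Bigl(\min_{t\le1}|X_t|\le R\Bigr)\le\E^C\,\frac{1+R^2}{1+|x|^2}
\qquad\forall\,P\in\Uadm\,.
\end{equation}
If $c\ge\Lambda^*+\epsilon$ outside $B_R$, it follows that
$\liminf_{|x|\to\infty}J_1(x)\ge\E^{\Lambda^*+\epsilon}>\E^{\Lambda_\circ}$.
\end{proof}

From now on we assume (H), and we set $\lambda_n:=\Lambda_\circ+\frac1n$.

\begin{lemma}\label{L3.2}
There are $\bar x\in\Rd$ and $\bar P\in\Uadm$ such that
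$J_t(\delta_{\bar x},\bar P)\le\E^{\Lambda_\circ t}$ for all $t\ge0$. Consequently
$\Lambda^*=\Lambda_\circ$.
\end{lemma}

\begin{proof}
Let $\beta_n:=\inf_{0\le s\le n^2}\E^{-\lambda_ns}m_s$. Since $1\le m_s\le\E^{\Lambda_\circ s}$, we
have $0<\beta_n\le\E^{-n}$. Choose $s_n\le n^2$, $x_n$ and $P_n$ with
\begin{equation*}
\E^{-\lambda_ns_n}J_{s_n}(\delta_{x_n},P_n)\le\bigl(1+\tfrac1n\bigr)\beta_n\,.
\end{equation*}
As $J_{s_n}\ge1$, this forces $s_n\to\infty$. For $t\le s_n$ we have
$m_{s_n-t}\ge\beta_n\E^{\lambda_n(s_n-t)}$, so \eqref{E-super} gives
\begin{equation*}
J_t(\delta_{x_n},P_n)\le\frac{J_{s_n}(\delta_{x_n},P_n)}{m_{s_n-t}}
\le\bigl(1+\tfrac1n\bigr)\E^{\lambda_nt}\,.
\end{equation*}
Taking $t=t_0$, we see from (H) that $(x_n)$ is bounded. By Lemma~\ref{L2.2}\,(b), any limit
point $(\bar x,\bar P)$ of $(x_n,P_n)$ has the stated property.
\end{proof}

Using (H), we fix $\eta>0$ and $R_0$ such that
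\begin{equation}\label{E-H}
J_{t_0}(x)\ge\E^{(\Lambda^*+2\eta)t_0}\qquad\text{for }|x|>R_0\,.
\end{equation}

\begin{lemma}\label{L3.3}
Let $F\in\fF$ be $\lambda$-excessive, with $\lambda\le\Lambda^*+\eta$ and $\iota(F)<\infty$. Then
$\iota(F)=F(\delta_x)$ for some $x\in\bar B_{R_0}$.
\end{lemma}

\begin{proof}
For $|x|>R_0$, Lemma~\ref{L2.2}\,(a) gives
$F(\delta_x)\ge\E^{-\lambda t_0}\iota(F)J_{t_0}(x)\ge\E^{\eta t_0}\iota(F)$. Since $\iota(F)>0$ and
$x\mapsto F(\delta_x)$ is l.s.c., the infimum is attained in $\bar B_{R_0}$.
\end{proof}

We now introduce the approximations used for both theorems. For $n\ge1/\eta$ let
\begin{equation*}
\chi_n(x):=1\wedge(|x|-n)^+\,,\qquad f_n:=\chi_n\vee\E^{-n^3}\,,\qquad
R_n(\mu,P):=\int_0^\infty\E^{-\lambda_nt}E^P\bigl[p^\mu_t(f_n)\bigr]\D t\,.
\end{equation*}
As in Martin's construction of harmonic functions, the source $f_n$ recedes to infinity.
This matters only in Section~\ref{S4}. By Lemma~\ref{L2.3}, $R_n(\mu):=\min_PR_n(\mu,P)$ is a
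$\lambda_n$-excessive element of $\fF$. By Lemma~\ref{L3.2},
$\iota_n:=\iota(R_n)\le R_n(\delta_{\bar x},\bar P)\le n$. Put $V_n:=R_n/\iota_n$. By
Lemmas~\ref{L2.2}\,(a) and \ref{L3.3},
\begin{equation}\label{E-Vn}
V_n(\mu)\ge|\mu|\,,\qquad V_n(\delta_{z_n})=1\quad\text{for some }z_n\in\bar B_{R_0}\,.
\end{equation}

\begin{lemma}\label{L3.4}
The function $\underline V(\mu):=\inf\{\liminf_nV_n(\mu_n):\mu_n\to\mu\}$ belongs to $\fF$, is
$\Lambda^*$-excessive, and satisfies $\iota(\underline V)=1$.
\end{lemma}

\begin{proof}
A diagonal argument shows that $\underline V$ is l.s.c., and that for each $\mu$ there are
$\mu_n\to\mu$ with $V_n(\mu_n)\to\underline V(\mu)$ along a subsequence. Clearly
$\underline V$ is homogeneous and $\underline V(\mu)\ge|\mu|$. By \eqref{E-Vn},
$\underline V(\delta_z)=1$ at any limit point $z$ of $(z_n)$.

Let $g\colon\Rd\to[0,1]$ be continuous. If $\mu_n\to\mu$, then $g\mu_n\to g\mu$ and
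$(1-g)\mu_n\to(1-g)\mu$. Since each $V_n$ is superadditive,
$\underline V(\mu)\ge\underline V(g\mu)+\underline V((1-g)\mu)$. By approximation in $L^1(\mu)$
and lower semicontinuity, this extends to Borel $g$. So $\underline V$ is superadditive, and
$\underline V\in\fF$.

Given $\mu$, take $\mu_n$ as at the start of the proof, and $P_n$ with
$E^{P_n}[V_n(p^{\mu_n}_t)]\le\E^{\lambda_nt}V_n(\mu_n)$ for all $t$. Along a further
subsequence $P_n\to P$. Lemma~\ref{L2.2}\,(b) gives
$E^P[\underline V(p^\mu_t)]\le\E^{\Lambda^*t}\underline V(\mu)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1.1}]
Part (i) follows from Lemmas~\ref{L3.1} and \ref{L3.2}, since $J_T(\mu,P)\ge m_T$.

Apply Lemma~\ref{L2.4} with $F=\underline V$ and $\lambda=\Lambda^*$. The resulting function
$\tilde F\in\fF$ is $\Lambda^*$-excessive, and $0<\iota(\tilde F)\le1$. Let
$V:=\tilde F/\iota(\tilde F)$. Then (ii) follows from Lemmas~\ref{L2.2}\,(a) and \ref{L3.3}.
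Part (iii) follows from Lemma~\ref{L2.4} and the inequality
$J_T(\mu,P_\mu)\le E^{P_\mu}[V(p^\mu_T)]$. We note for later use that
\begin{equation}\label{E-VVn}
V(\mu)\le C\liminf_{n\to\infty}V_n(\mu)\qquad\forall\,\mu\in\cM\,.
\end{equation}

On the event in (iv) we have $\int_0^Tc\,\D t\ge(\Lambda^*+\epsilon)(1-r)T$. So (iv) follows
from \eqref{E-bound} and Markov's inequality.

For (v), let $\mu=\delta_{x^*}$ and $P=P_\mu$. By Lemma~\ref{L2.2}\,(a),
\begin{equation*}
\mathbb E^P_\mu\bigl[V(\delta_{X_1})\bigr]\le E^P\int V(\delta_z)\,p^\mu_1(\D z)
\le E^P\bigl[V(p^\mu_1)\bigr]\le\E^{\Lambda^*}.
\end{equation*}
Let $R>|x^*|$. Under (A3), Girsanov's theorem shows that the law on $[0,1]$ of $X$, stopped
on leaving $B_R$, is equivalent to that of the stopped diffusion with generator
$\frac12a^{ij}\partial_{ij}$. The latter, killed on leaving $B_R$, has a positive density. So
the law of $X_1$ charges every set of positive Lebesgue measure, and $V(\delta_x)<\infty$ for
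a.e.\ $x$.
\end{proof}

\section{Proofs of the results on the Bellman equation}\label{S4}

\subsection{Results concerning Theorem~\ref{T1.2}}\label{S4.1}

Assumption~\ref{A1.1} is in force in this subsection, so $X$ in \eqref{E-ref} does not depend
on $Y$. We use the pathwise form of the filter (see \cite{FP}). Let
$h_s(x):=\langle Y_s,h(x)\rangle$. Integration by parts gives
\begin{equation}\label{E-parts}
\int_0^t\langle h(X_s),\D Y_s\rangle=h_t(X_t)-\int_0^t\Lg^{U_s}h_s(X_s)\,\D s
-\int_0^t\bigl\langle\varrho^{\mathsf T}\nabla h_s(X_s),\D W'_s\bigr\rangle\,.
\end{equation}
The right side makes sense for each fixed $\omega$, and we use it to define $p^\mu_t(\omega)$
for all $\omega\in\Omega$. The corresponding expression on $[s,t]$ is
$h_t(X_t)-h_s(X_s)-\int_s^t\langle Y_r,\D h(X_r)\rangle$. It is additive over intervals, and is
unchanged when a constant is added to $Y$. So, by the Markov property of $X$,
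\eqref{E-flow} holds for every $\omega$.

By Girsanov's theorem, $\E^{-h_t}p^{\delta_x}_t(\omega)$ is the Feynman--Kac kernel with
\begin{equation*}
\tilde b=b(\cdot,U_s)-a\nabla h_s\,,\qquad
\tilde c=c(\cdot,U_s)-\tfrac12|h|^2-\Lg^{U_s}h_s+\tfrac12\langle\nabla h_s,a\nabla h_s\rangle\,.
\end{equation*}
Let $\Omega_{M,t}:=\{\sup_{s\le t}|Y_s|\le M\}$. On this set $h_s$, $\tilde b$ and $\tilde c$ are
bounded for $s\le t$ by a constant depending only on $M$. Therefore the density of
$p^{\delta_x}_t(\omega)$ satisfies \eqref{E-Aron} for $0<t\le T$ and $\omega\in\Omega_{M,t}$, with
$C=C(M,T)$.

We use the notation
\begin{equation*}
w(z):=1+|z|^2\,,\qquad\gamma_\alpha(\D z):=\E^{-\alpha|z|^2}\D z\,,\qquad
\nu_\delta:=\E^{-\delta w}\nu\,.
\end{equation*}
Let $\cX\subset\Mg$ be the cone of measures $\nu$ such that
$\kappa\gamma_A\le\nu\le\kappa^{-1}\gamma_\alpha$ for some $\kappa,A,\alpha>0$.

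The next lemma shows that a Gaussian decrease of the initial measure causes a Gaussian
decrease of the information state, which a small change of $\omega$ cannot undo.

\begin{lemma}\label{L4.1}
Let $t>0$, $\mu\in\Mg$, $\nu\in\cX$ and $\omega_0\in\Omega$.
\begin{enumerate}
\item[\upshape(a)] $p^\mu_t(\omega_0)\in\cX$.
\item[\upshape(b)] For each $\epsilon>0$ we have
$\E^{-\epsilon w}p^\mu_t(\omega_0)\le p^\mu_t(\omega)\le\E^{\epsilon w}p^\mu_t(\omega_0)$ for all
$\omega$ in a neighborhood of $\omega_0$.
\item[\upshape(c)] There is a constant $C$, and for each $\delta>0$ there is $\delta'>0$, such
that
\begin{equation*}
\E^{-C\delta w}p^\nu_t(\omega_0)\le p^{\nu_\delta}_t(\omega_0)\le\E^{-\delta'w}p^\nu_t(\omega_0)\,.
\end{equation*}
\item[\upshape(d)] For each $\alpha>0$ there are $N\in\mathbb N$ and $\kappa>0$ such that
$p^{\delta_x}_N\ge\kappa\gamma_\alpha$ on $\Omega_{1,N}$, for all $|x|\le R_0$.
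\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|z|^2\le2|x|^2+2|z-x|^2$, we have
\begin{equation}\label{E-conv}
\int\E^{-|z-x|^2/(Ct)}\,\mu(\D x)\le\mu\bigl(\E^{2\alpha|x|^2}\bigr)\,\E^{-\alpha|z|^2}
\qquad\text{if }2\alpha\le\frac1{Ct}\,.
\end{equation}
This gives the upper bound. The lower bound follows from \eqref{E-Aron} on restricting $\mu$
to a ball of positive mass.

(b) Choose $M$ so that $\Omega_{M,t}$ is a neighborhood of $\omega_0$, and let
$\omega\in\Omega_{M,t}$. We may assume that $|\mu|=1$. Let $E^0$ refer to the diffusion
$\D X=\varrho(X)\,\D W'$ with initial law $\mu$, and let $q$ be its density at time $t$. Then
$q\ge\E^{-C_1w}$ for some $C_1$. Let $\mathcal E_r$ be the Girsanov density on $[0,t]$ which
adds the drift $r\tilde b$. For $p:=p^\mu_t(\omega)$ we have
\begin{equation*}
p(z)=q(z)\,E^0\bigl[\mathcal E_1\E^H\bigm|X_t=z\bigr]\,,\qquad
H:=h_t(X_t)+\int_0^t\tilde c(s,X_s)\,\D s\,.
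\end{equation*}
Since $H$ and $\tilde b$ are bounded, $(\mathcal E_1\E^H)^r\le C_r\mathcal E_r$. The function
$q(z)E^0[\mathcal E_r\mid X_t=z]$ is the density of the diffusion with drift $r\tilde b$, and
is bounded by \eqref{E-Aron}. For $r=\pm N$, $N\in\mathbb N$, Jensen's inequality thus gives
$(p/q)^r\le C_N'/q$. Hence
\begin{equation*}
\bigl|\log(p/q)\bigr|\le C_N+\frac{C_1}N\,w\qquad\text{on }\Rd\,,
\end{equation*}
uniformly in $\omega\in\Omega_{M,t}$. With $N\ge4C_1/\epsilon$, this proves the inequalities in
(b) outside a ball which does not depend on $\omega$.

On that ball the densities $p^\mu_t(\omega)$, $\omega\in\Omega_{M,t}$, are equicontinuous and
bounded away from zero. So it remains to show that $p^\mu_t(\omega)\to p^\mu_t(\omega_0)$ weakly
as $\omega\to\omega_0$. The Euler approximation in Lemma~\ref{L2.1}, applied to deterministic
controls, shows that the paths of $X$ converge uniformly on $[0,t]$ in
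$\mathbb W$-probability. By \eqref{E-parts}, $\E^{\zeta_t}$ then converges in probability and
is bounded in $L^2(\mathbb W)$, uniformly in $x$. This proves (b).

(c) We omit $\omega_0$ from the notation. Choose $\epsilon>0$ with
$\nu':=\E^{\epsilon w}\nu\in\cX$. H\"older's inequality gives
$(p^\nu_t)^{\epsilon+\delta}\le(p^{\nu_\delta}_t)^\epsilon(p^{\nu'}_t)^\delta$ pointwise. So
$p^{\nu_\delta}_t\ge(p^\nu_t/p^{\nu'}_t)^{\delta/\epsilon}p^\nu_t$, and the first inequality follows
from (a).

For the second, let $\nu\ge\kappa\gamma_A$ and $\omega_0\in\Omega_{M,t}$, and let $C_2:=C(2M,t)$ be
the constant in \eqref{E-Aron}. Integrating the lower bound in \eqref{E-Aron} over
$|x-z|\le\sqrt r$, we get $p^\nu_r\ge\kappa'\gamma_{2A}$ for $0<r\le t$. Choose $s=t/N$ so small
that $1/(4C_2s)\ge2A+1$. Suppose that $p^{\nu_\delta}_r\le\E^{-\beta w}p^\nu_r$ for some
$r\le t-s$ and $\beta>0$. Then $p^{\nu_\delta}_{r+s}\le\E^{-\beta}p^\nu_{r+s}$. Also, splitting the
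integral over the position $x$ at time $r$ into $|x|\ge|z|/2$ and $|x|<|z|/2$, we get
\begin{equation*}
p^{\nu_\delta}_{r+s}(z)\le\E^{-\beta|z|^2/4}p^\nu_{r+s}(z)+C\E^{-|z|^2/(4C_2s)}
\le\bigl(\E^{-\beta|z|^2/4}+C'\E^{-|z|^2}\bigr)p^\nu_{r+s}(z)\,.
\end{equation*}
The first estimate for bounded $z$ and the second for large $z$ give
$p^{\nu_\delta}_{r+s}\le\E^{-\beta'w}p^\nu_{r+s}$ for some $\beta'>0$. We start from $r=0$ and
$\beta=\delta$, and apply this step $N$ times.

(d) On $\Omega_{1,N}$ each of the $N$ kernels over unit time intervals is at least
$C^{-1}\E^{-C|z-x|^2}$, where $C=C(2,1)$ does not depend on $N$. Their composition is at least
$\kappa_N\E^{-C|z-x|^2/N}$. It suffices to take $N\ge2C/\alpha$.
\end{proof}

We also need a moment bound. Under $P\otimes\mathbb W$, $\E^{\zeta_t}$ is bounded in $L^4$, and
$X_t-x$ has Gaussian tails, uniformly in $x$, $P$ and $t\le T$. By the Minkowski and
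Cauchy--Schwarz inequalities, there is thus $\alpha_T\in(0,1]$ such that
\begin{equation}\label{E-mom}
\Bigl(E^P\bigl[p^\mu_t(\E^{\alpha|x|^2})^2\bigr]\Bigr)^{1/2}\le C_T\,\mu\bigl(\E^{2\alpha|x|^2}\bigr)
\qquad\text{for }0<\alpha\le\alpha_T\,,\ t\le T\,,\ P\in\Uadm\,.
\end{equation}

The first part of the next lemma takes the place of the Harnack inequality.

\begin{lemma}\label{L4.2}
The functions $V_n$ have the following properties.
\begin{enumerate}
\item[\upshape(a)] For each $\alpha>0$ there is $C_\alpha$ such that
$V_n(\mu)\le C_\alpha\,\mu(\E^{\alpha|x|^2})$ for all $n$ and $\mu$.
\item[\upshape(b)] $V_n(\mu)-\E^{-\lambda_nt}S_tV_n(\mu)\to0$ for all $\mu\in\Mg$ and $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability of $\Omega_{1,N}$ is positive and the same for all $P\in\Uadm$. So
\eqref{E-Vn} and Lemma~\ref{L4.1}\,(d) give
$\E^{\lambda_nN}\ge S_NV_n(\delta_{z_n})\ge\kappa V_n(\gamma_\alpha)$. Hence
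\begin{equation}\label{E-gauss}
\sup_nV_n(\gamma_\alpha)<\infty\qquad\forall\,\alpha>0\,.
\end{equation}
Since $b$ and $\varrho$ are bounded, there is $r_0$ such that $X$ stays within distance $r_0$
of its starting point during $[0,1]$ with probability at least $\frac12$, under every control.
Therefore
\begin{equation*}
\iota_nV_n(\gamma_\alpha)=R_n(\gamma_\alpha)\ge\tfrac12\E^{-\lambda_n}\gamma_\alpha(B^c_{n+1+r_0})\,.
\end{equation*}
As $\alpha$ is arbitrary in \eqref{E-gauss}, we conclude that $\iota_n\E^{\alpha n^2}\to\infty$ for
every $\alpha>0$. Now $f_n(x)\le\E^{\alpha(|x|^2-n^2)}$ for $\alpha\le1$. So, by \eqref{E-mom}, for
$\alpha\le\alpha_t$ we have
\begin{equation}\label{E-source}
\Delta_n(t,\mu):=\frac1{\iota_n}\sup_{P\in\Uadm}\int_0^tE^P\bigl[p^\mu_s(f_n)\bigr]\D s
\le\epsilon_n\,\mu\bigl(\E^{2\alpha|x|^2}\bigr)\,,
\end{equation}
where $\epsilon_n=\epsilon_n(\alpha,t)\to0$.

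To prove (a), let $\alpha$ be small, and let $P'$ minimize $R_n(\gamma_\alpha,\cdot)$. Let $P$ be
the control which uses a fixed action on $[0,1]$, and then follows $P'$ independently of what
has been observed. The mean measure $\bar p:=E^P[p^\mu_1]$ is the image of $\mu$ under the
Feynman--Kac kernel of the fixed action. So $\bar p\le C\mu(\E^{2\alpha|x|^2})\gamma_\alpha$ by
\eqref{E-Aron} and \eqref{E-conv}. Since $R_n(\cdot,P')$ is linear, \eqref{E-split} gives
\begin{equation*}
V_n(\mu)\le\Delta_n(1,\mu)+\iota_n^{-1}R_n(\bar p,P')
\le\Delta_n(1,\mu)+C\mu\bigl(\E^{2\alpha|x|^2}\bigr)V_n(\gamma_\alpha)\,.
\end{equation*}
With \eqref{E-gauss} and \eqref{E-source}, this proves (a) for small exponents, and hence for
all.

Let $Q_n(\nu)$ be a Borel minimizer of $R_n(\nu,\cdot)$. Excessivity, and \eqref{E-split} for the
controls $P\otimes_tQ_n(p^\mu_t)$, give
$0\le V_n(\mu)-\E^{-\lambda_nt}S_tV_n(\mu)\le\Delta_n(t,\mu)$. This proves (b).
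\end{proof}

By Lemma~\ref{L4.2}\,(a) and Tychonoff's theorem, $(V_n)$ has a cluster point $V_\infty$ in the
topology of pointwise convergence on $\Mg$. Thus, for any finitely many measures in $\Mg$, some
subsequence of $(V_n)$ converges to $V_\infty$ at each of them. Define
\begin{equation*}
\widehat V(\nu):=\lim_{\delta\downarrow0}V_\infty(\nu_\delta)=\sup_{\delta>0}V_\infty(\nu_\delta)\,,
\qquad\nu\in\cX\,.
\end{equation*}
Both $V_\infty$ and $\widehat V$ are homogeneous, superadditive and nondecreasing, and lie
between $|\nu|$ and $C_\alpha\nu(\E^{\alpha|x|^2})$. Moreover,
\begin{equation}\label{E-left}
\widehat V(\nu_\delta)\uparrow\widehat V(\nu)\qquad\text{as }\delta\downarrow0\,.
\end{equation}
By \eqref{E-left} and Lemma~\ref{L4.1}\,(b), the function
$\omega\mapsto\widehat V(p^\mu_t(\omega))$ is l.s.c.\ for $\mu\in\Mg$ and $t>0$. Hence so is
$P\mapsto E^P[\widehat V(p^\mu_t)]$, and the infimum in $S_t\widehat V(\mu)$ is attained.

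\begin{lemma}\label{L4.3}
$S_t\widehat V(\nu)=\E^{\Lambda^*t}\widehat V(\nu)$ for all $\nu\in\cX$ and $t>0$.
\end{lemma}

\begin{proof}
Let $\delta_1>\delta_2\ge0$, and write $\nu^i:=\nu_{\delta_i}$ and $p^i:=p^{\nu^i}_t$. We first show
that
\begin{equation}\label{E-sand}
\E^{\Lambda^*t}V_\infty(\nu^1)\le S_t\widehat V(\nu^2)\,,\qquad
S_t\widehat V(\nu^1)\le\E^{\Lambda^*t}V_\infty(\nu^2)\,.
\end{equation}
Given $\omega_0$, Lemma~\ref{L4.1}\,(c) provides $\beta>0$ with
$p^1(\omega_0)\le\E^{-3\beta w}p^2(\omega_0)$. Let $\xi:=\E^{\beta w}p^1(\omega_0)\in\cX$. By
Lemma~\ref{L4.1}\,(b), we have $p^1\le\xi\le\E^{-\beta w}p^2$ on a neighborhood of $\omega_0$. On
this neighborhood,
\begin{equation}\label{E-local}
V_n(p^1)\le V_n(\xi)\le V_n(p^2)\,,\qquad
\widehat V(p^1)\le V_\infty(\xi)\le\widehat V(p^2)\,.
\end{equation}

Fix $\epsilon>0$. By Lemma~\ref{L4.2}\,(a) and \eqref{E-mom}, $V_n(p^1)$ and $\widehat V(p^1)$ are
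bounded in $L^2(P)$, uniformly in $n$ and $P$. Since $\Uadm$ is tight, there is a compact set
$K\subset\Omega$ such that their integrals over $K^c$ are at most $\epsilon$, for all $n$ and $P$.
Cover $K$ by finitely many of the above neighborhoods. Take a subsequence along which
$V_n\to V_\infty$ at $\nu^1$, at $\nu^2$, and at the finitely many corresponding measures $\xi$.
For large $n$ in this subsequence, \eqref{E-local} gives
\begin{equation*}
E^P\bigl[V_n(p^1)\bigr]\le E^P\bigl[\widehat V(p^2)\bigr]+2\epsilon\,,\qquad
E^P\bigl[\widehat V(p^1)\bigr]\le E^P\bigl[V_n(p^2)\bigr]+2\epsilon\qquad\forall\,P\in\Uadm\,.
\end{equation*}
We take the infimum over $P$, let $n\to\infty$ using Lemma~\ref{L4.2}\,(b), and then let
$\epsilon\downarrow0$. This proves \eqref{E-sand}.

In the first inequality of \eqref{E-sand} take $\delta_2=0$ and let $\delta_1\downarrow0$. This
gives $\E^{\Lambda^*t}\widehat V(\nu)\le S_t\widehat V(\nu)$. The second, with
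$\delta_1=2\delta_2=\delta$, gives $S_t\widehat V(\nu_\delta)\le\E^{\Lambda^*t}\widehat V(\nu)$. So the
sets
\begin{equation*}
\bigl\{P\in\Uadm:E^P[\widehat V(p^{\nu_\delta}_t)]\le\E^{\Lambda^*t}\widehat V(\nu)\bigr\}
\end{equation*}
are nonempty and compact, and they decrease as $\delta\downarrow0$. Let $P$ lie in all of them.
By \eqref{E-left} and the first inequality in Lemma~\ref{L4.1}\,(c), we have
$\widehat V(p^{\nu_\delta}_t)\uparrow\widehat V(p^\nu_t)$ for every $\omega$. Monotone convergence
gives $E^P[\widehat V(p^\nu_t)]\le\E^{\Lambda^*t}\widehat V(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1.2}]
Part (i) follows from \eqref{E-VVn}, Lemma~\ref{L4.2}\,(a) and Theorem~\ref{T1.1}.

Let $\mu\in\Mg$ and $s,t>0$. We claim that
\begin{equation}\label{E-semi}
S_{t+s}\widehat V(\mu)=\E^{\Lambda^*s}S_t\widehat V(\mu)\,.
\end{equation}
Let $\omega\oplus_t\omega'$ be the path that agrees with $\omega$ on $[0,t]$ and whose shift by $t$
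is $\omega'$. It is continuous in $(\omega,\omega')$. So
$\Theta(\omega,P'):=\int\widehat V\bigl(p^\mu_{t+s}(\omega\oplus_t\omega')\bigr)P'(\D\omega')$ is
l.s.c., and it depends on $\omega$ only through its restriction to $[0,t]$. By \eqref{E-flow}
and Lemmas~\ref{L4.1}\,(a) and \ref{L4.3},
$\min_{P'}\Theta(\omega,P')=\E^{\Lambda^*s}\widehat V(p^\mu_t(\omega))$. Since
$E^P[\widehat V(p^\mu_{t+s})]=E^P[\Theta(\omega,P^{t,\omega})]$, we obtain ``$\ge$'' in
\eqref{E-semi}. The controls $P\otimes_tQ$, with $Q$ a $\cG_t$-measurable minimizer of $\Theta$,
give the reverse inequality.

By \eqref{E-semi}, the function $V^*(\mu):=\E^{-\Lambda^*t}S_t\widehat V(\mu)$ does not depend on
$t>0$. It agrees with $\widehat V$ on $\cX$ by Lemma~\ref{L4.3}. Since $p^\mu_t\in\cX$, it solves
\eqref{E-Bell}. It is homogeneous and superadditive, hence concave. The upper bound follows
from \eqref{E-mom}. The lower bound follows on letting $t\downarrow0$ in
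$V^*(\mu)\ge\E^{-\Lambda^*t}|\mu|$. This proves (ii).

By \eqref{E-Bell} and \eqref{E-flow}, $\E^{-\Lambda^*t}V^*(p^\mu_t)$ is a submartingale under every
$P\in\Uadm$; it is integrable by \eqref{E-mom}. So the sets of minimizers in \eqref{E-Bell},
which are nonempty and compact, decrease as $t$ increases. Under any $P$ in their
intersection the submartingale has constant mean, and is thus a martingale. Then
$J_T(\mu,P)\le V^*(\mu)\E^{\Lambda^*T}$, and $P$ is optimal by Theorem~\ref{T1.1}\,(i).
\end{proof}

\subsection{Results concerning Proposition~\ref{P1.3}}\label{S4.2}

Write $\mathcal H\psi:=\min_u[\Lg^u\psi+c(\cdot,u)\psi]$. We use two facts from
\cite[Theorems~1.1 and 1.9]{QS}, in the form in which they are applied in
\cite[Section~3]{AB}. For each $j$ there are $\hat\lambda_j\in\mathbb R$ and
$\varphi_j\in C^2(B_j)\cap C(\bar B_j)$, positive in $B_j$ and zero on $\partial B_j$, with
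$\mathcal H\varphi_j=\hat\lambda_j\varphi_j$. If $\lambda>\hat\lambda_j$ and $f\ge0$ is Lipschitz, then
$\mathcal H\psi-\lambda\psi=-f$ has a nonnegative solution in $C^2(B_j)\cap C(\bar B_j)$ which
vanishes on $\partial B_j$.

\begin{proof}[Proof of Proposition~\ref{P1.3}]
Take $(\bar x,\bar P)$ from Lemma~\ref{L3.2}, and let $j>|\bar x|$. It\^o's formula under
$\bar P$ gives $\varphi_j(\bar x)\le\|\varphi_j\|_\infty\E^{(\Lambda^*-\hat\lambda_j)T}$ for all $T$. So
$\hat\lambda_j\le\Lambda^*$. Fix $n\ge1/\eta$, and let $\psi_{n,j}\ge0$ solve
$\mathcal H\psi-\lambda_n\psi=-\chi_n$ in $B_j$, with zero boundary values. It\^o's formula under
$\bar P$ now gives
\begin{equation*}
\psi_{n,j}(\bar x)\le\|\psi_{n,j}\|_\infty\,\E^{-T/n}+\int_0^T\E^{-t/n}\,\D t\qquad\forall\,T>0\,,
\end{equation*}
and hence $\psi_{n,j}(\bar x)\le n$.

Inserting a minimizing selector, we may regard the equation as a linear one with locally
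bounded coefficients. The Harnack inequality with a right hand side
\cite[Theorems~9.20 and 9.22]{GT} bounds $\psi_{n,j}$ locally, uniformly in $j$. By the interior
$W^{2,p}$ and Schauder estimates, a subsequence converges in $C^2_{\mathrm{loc}}$ to a function
$\psi_n\ge0$ with $\mathcal H\psi_n-\lambda_n\psi_n=-\chi_n$ on $\Rd$. It is positive by the strong
maximum principle.

Let $v$ be a minimizing selector for $\psi_n$. The closed loop equation has a strong solution
\cite{GK}, so $v$ defines an admissible control. It\^o's formula and Fatou's lemma give
\begin{equation}\label{E-Fatou}
\psi_n(x)\ge\mathbb E^v_x\biggl[\E^{\int_0^t(c-\lambda_n)\,\D s}\psi_n(X_t)
+\int_0^t\E^{-\lambda_ns}\chi_n(X_s)\,\D s\biggr]\,.
\end{equation}
The second term and \eqref{E-far} show that $\liminf_{|x|\to\infty}\psi_n(x)>0$. Thus
$\inf\psi_n>0$. The first term and \eqref{E-H} then give $\psi_n(x)\ge\E^{\eta t_0}\inf\psi_n$ for
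$|x|>R_0$. So $\Psi_n:=\psi_n/\inf\psi_n$ attains its minimum $1$ in $\bar B_{R_0}$. It satisfies
$\mathcal H\Psi_n=\lambda_n\Psi_n$ in $B_n$. By the same estimates as before, a subsequence converges
to a solution $\Psi\ge1$ of \eqref{E-HJB}.

Let $v$ be any measurable minimizing selector for $\Psi$. As in \eqref{E-Fatou}, we get
$\mathbb E^v_x[\E^{\int_0^Tc\,\D t}]\le\Psi(x)\E^{\Lambda^*T}$. With Theorem~\ref{T1.1}\,(i), this
shows that $v$ attains $\Lambda^*$ from every $x$. Finally, suppose that $c\ge\Lambda^*+\epsilon$
outside a ball. By Markov's inequality, the process avoids this ball during $[0,T]$ with
probability at most $\Psi(x)\E^{-\epsilon T}$. It is therefore positive recurrent.
\end{proof}

\end{document}
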